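# Tightening Suzuki's Pruning Bound Where It Is Loose: Polynomial Factors Are Tractable, Superpolynomial Factors Are W[1]-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Branch and bound for Bayesian network structure learning relies on an upper bound for the scores of all supersets of a parent set. Suzuki gave such a bound for Dirichlet priors whose hyperparameters do not depend on the parent set, including the Jeffreys and K2 priors. We ask how much tighter a polynomial-time bound can be. Fix $0<\delta<1$, and call an instance with $n$ samples and $N$ variables loose if Suzuki's bound exceeds the best score by a factor of at least $2^{n^\delta}$. For every constant $c\ge2$, we construct a valid bound that takes time $N^{O(c\log c)}n^{O(1)}$ and is smaller by a factor $n^c$ on every loose instance with $n$ large. Conversely, gaining a factor $n^{g(n)}$ on all loose instances is W[1]-hard under randomized reductions for every computable, nondecreasing, unbounded $g$. This holds even for binary data with $N\le n$.

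## 1 Introduction

Exact learning of a Bayesian network begins with a search for good parent sets of each variable. Branch and bound (B&B) abandons a set $S$, together with its supersets, once a subset of $S$ scores at least as well as an upper bound for all of them. A smaller bound permits more pruning, but it must be cheap to compute. We study this trade-off.

For the BDeu score, de Campos and Ji [4] gave a bound based on the number of observed configurations. Suzuki [13] obtained two tighter bounds for strongly regular priors, the better of which is denoted $Q^n_{\ast\ast\ast}$. Later work treats quotient scores [14], BIC [5] and BDeu [3], the last using the counts of the full parent set as well. Neither such counts nor a look-ahead of fixed depth can guarantee more than a constant-factor improvement of $Q^n_{\ast\ast\ast}$, even when it is too large by $2^{\Omega(n)}$ (Example 1).

On the negative side, Chickering [2] proved that structure learning with the BDe score is NP-complete. Koivisto [10] proved hardness of choosing one parent set under the MDL, AIC and NML costs. These results leave open how much of the error in $Q^n_{\ast\ast\ast}$ an efficient bound can remove.

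We prove the following for every fixed strongly regular prior and every $0<\delta<1$.

1. Whenever $Q^n_{\ast\ast\ast}$ is too large by at least $2^{n^\delta}$ and $n$ is large, it can be reduced by any prescribed polynomial factor in polynomial time (Theorems 1 and 2).
2. No polynomial-time bound guarantees a superpolynomial factor on the same instances, unless $k$-Clique has a randomized fixed-parameter algorithm (Theorem 3 and Corollary 1). The bound may use the data in any way.

For the binary Jeffreys score, we also consider instances on which the error is at least $2^{0.99n}$. A superpolynomial gain there would yield a fixed-parameter algorithm for learning juntas (Theorem 4).

Our algorithm extends an idea of Guruswami, Lin, Ren and Zheng [6]. They analyze greedy covering for depth-three monotone formulas by observing that a solution of size $k$ has only $2^k$ subsets. We need to extract such a structure from the score and to make the constant in the exponent arbitrarily small.

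Our reduction starts from that of Guruswami and Ren [7] for parameterized set cover, in which edges are the sets and clique-free graphs are the elements; see also Lin and Zheng [11]. It uses about $2^{O(h\log h)}$ elements to exclude covers of size $h$, whereas we need $2^{O_k(h)}$. We obtain this through a randomized analogue, for sparse graphs, of the universal graphs that Häggkvist and Hell [8] constructed for bounded degree. We do not assume the Exponential Time Hypothesis, which has been refuted (see [1]).

Section 2 sets up the problem and decomposes the error of Suzuki's bound. Section 3 constructs the new bounds, and Section 4 proves the limits. Section 5 lists what remains open.

## 2 Preliminaries

Logarithms are to base two, $[q]=\{1,\dots,q\}$, and $(a)_u=a(a+1)\cdots(a+u-1)$.

### 2.1 Scores and Bounds

The data consist of $n\ge2$ complete samples of $N$ discrete variables, one of which is the child $X$. Strong regularity [13] means that each value $x$ of $X$ has a hyperparameter $a_x>0$ that is the same for all parent sets and configurations. We fix rational $a_x$, assume that $X$ has at least two possible values, and put $a=\sum_xa_x$. The Jeffreys prior has $a_x=1/2$, and K2 has $a_x=1$.

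A parent set $T$ partitions the samples into *cells* according to the value $y$ of $T$. It partitions them into *classes* according to the value $(x,y)$ of $(X,T)$. Let $n_y$ and $n_{xy}$ be their sizes. The score and Suzuki's bound $Q^n_{\ast\ast\ast}$, which we abbreviate to $\overline Q$, are

$$Q(T)=\prod_y\frac{\prod_x(a_x)_{n_{xy}}}{(a)_{n_y}},\qquad \overline Q(T)=\prod_{x,y}p_x(n_{xy}),\qquad\text{where } p_x(u)=\frac{(a_x)_u}{(a)_u}.$$

An *instance* consists of the data, the child and a parent set $S$. Its *gap* is

$$G=\log\frac{\overline Q(S)}{Q_{\max}},\qquad\text{where } Q_{\max}=\max_{T\supseteq S}Q(T).$$

Suzuki's theorem states that $G\ge0$. An instance is *$\delta$-loose* if $G\ge n^\delta$. A *pruning bound* is an algorithm that returns a number $U\ge Q_{\max}$ on every instance.

### 2.2 The Two Sources of Error

For $T\supseteq S$, define

$$D(T)=\log\frac{\overline Q(S)}{\overline Q(T)},\qquad I(T)=\log\frac{\overline Q(T)}{Q(T)},\qquad L(T)=D(T)+I(T).$$

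Then $G=\min_{T\supseteq S}L(T)$. The term $D$ charges for splitting classes, and $I$ charges for cells on which $X$ is not constant. Let $\mathrm{err}(T)$ be the least number of samples whose deletion makes $X$ constant on every cell of $T$.

**Lemma 1** There are constants $\kappa,\lambda>0$, depending only on the prior, with the following properties.

(i) Let $u=u_0+\dots+u_j$ be a sum of nonnegative integers, and let $\rho=\log\bigl(p_x(u)/\prod_ip_x(u_i)\bigr)$. Then $\rho\le\lambda\sum_{i\ge1}\log(1+u_i)$. If $u_0$ is a largest part, then also $\rho\ge\kappa\sum_{i\ge1}\log(1+u_i)$.

(ii) $\kappa\,\mathrm{err}(T)\le I(T)\le\lambda\,\mathrm{err}(T)\log n$.

Proof. (i) The function $p_x$ is decreasing. By Stirling's formula, it is asymptotic to a positive constant times $u^{-(a-a_x)}$. Hence $p_x(u)\ge(1+u)^{-\lambda}$ for a suitable $\lambda$. Together with $p_x(u)\le p_x(u_0)$, this gives the upper estimate.

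The ratio

$$\frac{p_x(u+v)}{p_x(v)}=\prod_{i=0}^{u-1}\frac{a_x+v+i}{a+v+i}$$

is strictly increasing in $v$ for $u\ge1$. Thus, for $v\ge u\ge1$,

$$\frac{p_x(u+v)}{p_x(u)p_x(v)}\ge\frac{p_x(2u)}{p_x(u)^2}>1.$$

The middle expression grows like $u^{a-a_x}$, so it is at least $(1+u)^\kappa$ for a suitable $\kappa>0$. Merging the parts into $u_0$ one at a time gives the lower estimate.

(ii) A cell with counts $c_1\ge c_2\ge\cdots$ contributes

$$\prod_{x\ge2}\ \prod_{j=0}^{c_x-1}\Bigl(1+\frac{c_1+\dots+c_{x-1}}{a+j}\Bigr)$$

to $\overline Q(T)/Q(T)$. There are $\mathrm{err}(T)$ factors over all cells, and each lies between $1+1/(a+1)$ and $1+n/a$. ∎

In particular, $D$ is nondecreasing under inclusion, and every additional class increases it by at least $\kappa$.

**Example 1** Let the samples be all $n=2^\ell$ vectors of $\ell$ bits, and let $S=\emptyset$. If $X$ is the first bit, then $G=0$. If $X$ is the parity of all the bits, then $G=\Omega(n)$: a set missing a bit has $\mathrm{err}=n/2$, and the full set has $n$ classes. The two instances have the same counts for $S$ and the same multiset of counts for the full parent set. A bound that uses only this information therefore cannot improve on $\overline Q(S)$.

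Now add to the parity instance $j=O(\log n)$ variables, each indicating one sample. The gap remains $\Omega(n)$. A look-ahead of depth $j$ returns at least the maximum of $\overline Q(T)$ over $|T|=j$, which is at least $2^{-\lambda j}\overline Q(S)$. It needs depth at least $(c/\lambda)\log n$ to gain a factor $n^c$.

## 3 Improved Bounds

We search for a set whose loss $L$ is bounded in terms of $G$. If the search returns only a poor set, this certifies that $G$ is large.

### 3.1 A Search with a Guarantee

Fix an integer $t\ge2$. For every two sets $A,A'$ of at most $t$ candidate parents and every $w\in[n]$, perform the following steps.

1. Put $B=S\cup A$. For each candidate parent $Y$ and each class of $B$, designate a most frequent value of $Y$ in that class, breaking ties by a fixed rule. Let $R_Y$ be the set of samples at which $Y$ differs from the designated value. Put $Z=\bigcup_{Y\in A'}R_Y$.
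2. Divide the variables with $|R_Y|\le w$ into *groups* according to the set $R_Y\setminus Z$.
3. Call a pair of samples a *conflict* if they lie in one cell of $B$ and differ in $X$. A group covers a conflict if one of its variables separates the pair. A sample covers every conflict that contains it. Cover all conflicts greedily by groups and samples.
4. Let $T$ be the union of $B$ and the chosen groups.

Return the set $T$ of highest score. The total time is $N^{2t}(nN)^{O(1)}$.

**Theorem 1** There is a constant $C$, depending only on the prior, such that the returned set satisfies

$$L(T)\le Ct\,2^{CG(\log t)/t}\log^2n.$$

Proof. Let $L(T^\ast)=G$. We exhibit one suitable choice of $A$, $w$ and $A'$.

*Choice of $A$ and $w$.* Starting from $B=S$, repeatedly add a variable of $T^\ast$ that increases $D(B)$ by more than $G/t$. Since $D(T^\ast)\le G$, this stops within $t$ steps. Let $A$ consist of the added variables.

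For $Y\in T^\ast$, let $u_1,u_2,\dots$ be the sizes of the non-designated parts into which $Y$ splits the classes of $B$. By Lemma 1(i),

$$1+|R_Y|\le\prod_i(1+u_i)\le2^{G/(\kappa t)}.$$

Take $w=\min\{n,\lfloor2^{G/(\kappa t)}\rfloor\}$. Every variable of $T^\ast$ then belongs to a group.

*Choice of $A'$.* Call a class of $T^\ast$ an *atom* if it is a proper subset of a class of $B$, and let $\sigma$ be the number of atoms. Splitting a class into $j\ge2$ parts costs at least $\kappa(j-1)\ge\kappa j/2$. Hence $\sigma\le2G/\kappa$.

For $Y\in T^\ast$, the set $R_Y$ is a union of atoms. Starting from $A'=\emptyset$, repeatedly add a variable $Y\in T^\ast$ for which $R_Y\setminus Z$ contains more than $\sigma/t$ atoms. This also stops within $t$ steps. The number of groups that meet $T^\ast$ is then at most

$$\sum_{j\le\sigma/t}\binom\sigma j\le t^{\sigma/t}(1+1/t)^\sigma\le(3t)^{2G/(\kappa t)}.$$

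*Size of the cover.* The groups that meet $T^\ast$ cover all conflicts separated by $T^\ast$. The other conflicts are covered by $\mathrm{err}(T^\ast)\le G/\kappa$ samples. Greedy covering of $u\ge1$ elements is within a factor $1+\ln u$ of optimal [9]. It therefore chooses at most

$$\gamma=\bigl((3t)^{2G/(\kappa t)}+G/\kappa\bigr)(1+2\ln n)$$

groups and samples.

*Loss of $T$.* Deleting the chosen samples leaves no conflict inside a cell of $T$. Hence $I(T)\le\lambda\gamma\log n$.

The set $R=\bigcup_{Y\in T}R_Y$ has size at most $(t+\gamma)w$, because $|Z|\le tw$ and each chosen group contributes at most $w$ further samples. Split every sample of $R$ off from its class of $B$ as a singleton. The resulting partition refines the classes of $T$, so Lemma 1(i) gives $D(T)\le D(B)+\lambda|R|$. Altogether,

$$L(T)\le G+\lambda(t+\gamma)w+\lambda\gamma\log n.$$

Substituting $w$ and $\gamma$, and using $G\le t2^{G/t}$, proves the theorem. ∎

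### 3.2 A Bound That Is Better by Any Polynomial Factor

Let $L$ be the loss of the returned set, and define

$$U_t=\overline Q(S)\cdot\min\left\{1,\ \Bigl(\frac{Ct\log^2n}{L}\Bigr)^{t/(C\log t)}\right\},$$

with $U_t=\overline Q(S)$ if $L=0$. Rounding the second term of the minimum upward by at most a factor of two does not affect what follows.

**Theorem 2** On every instance, $Q_{\max}\le U_t\le\overline Q(S)$. For every $0<\delta<1$ and $c\ge2$, there is $t=O_\delta(c\log c)$ such that

$$U_t\le n^{-c}\,\overline Q(S)$$

on every $\delta$-loose instance with $n\ge n_0(c,\delta)$.

Proof. Rearranging Theorem 1 gives $2^{-G}\le(Ct\log^2n/L)^{t/(C\log t)}$. Since $Q_{\max}=2^{-G}\overline Q(S)$ and $G\ge0$, the first claim follows.

On a $\delta$-loose instance, $L\ge G\ge n^\delta$. Thus $Ct\log^2n/L\le n^{-\delta/2}$ for large $n$. It suffices to take $t/\log t\ge2C(c+1)/\delta$. ∎

## 4 Limits to Improvement

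We now show that the constant $c$ in Theorem 2 cannot be replaced by a growing function, under the assumption stated in the introduction. Recall that $k$-Clique is W[1]-complete. A fixed-parameter algorithm for it is one that takes time $f(k)v^{O(1)}$ on graphs with $v$ vertices, for some computable $f$.

**Theorem 3** Fix the prior and $0<\delta<1$. There are a computable function $f$ and a randomized algorithm with the following property. Given $k\ge3$ and a graph on $v$ vertices, it produces in time $f(k)v^{O(1)}$ an instance with binary data, $N\le n$ and $n\ge v$. With probability at least $2/3$:

- if the graph contains a $k$-clique, then $G\le f(k)\log n$;
- otherwise, $G\ge n^\delta$.

Below, "with high probability" refers to $v\to\infty$ with $k$ fixed. All estimates are explicit. By adding isolated vertices, we may therefore assume that $v$ exceeds the required computable function of $k$.

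### 4.1 Three Random Constructions

The first construction makes large parent sets expensive.

**Lemma 2** Consider at most $m$ columns, each consisting of $m$ bits, with all bits independent and fair. Let $d=\lceil3\log m\rceil$. With probability at least $1-1/m$, every $d$ of the columns have at least $m-d$ distinct rows.

Proof. Fix $d$ columns. Given the earlier rows, a row repeats one of them with probability at most $m2^{-d}\le m^{-2}$. Hence $d+1$ repetitions occur with probability at most $\binom m{d+1}m^{-2(d+1)}\le m^{-d-1}$. There are at most $m^d$ choices of columns. ∎

The second construction removes small dense subgraphs. Call a graph *sparse* if, for every $j$, any $j$ of its vertices span at most $8kj$ edges.

**Lemma 3** From a graph $\Gamma_0$ on $v$ vertices, one can sample in polynomial time a graph $\Gamma$ on $v^3$ vertices such that, with high probability:

(i) $\Gamma$ contains $K_k$ if and only if $\Gamma_0$ does;

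(ii) every subgraph of $\Gamma$ on at most $\log v$ vertices is sparse.

Proof. Replace each vertex by $v^2$ copies. Join copies of adjacent vertices independently with probability $p$, where $p$ is a power of $1/2$ satisfying $v^{-1/k}\le p<2v^{-1/k}$.

A clique of $\Gamma$ projects to a clique of the same size in $\Gamma_0$. Conversely, given a $k$-clique of $\Gamma_0$, choose copies of its vertices in turn. Each candidate is adjacent to all earlier choices with probability at least $p^k\ge1/v$, independently. The process fails with probability at most $k\exp(-v)$.

For large $v$ and $j\le\log v$, we have $j^2p\le v^{-1/(2k)}$. Hence (ii) fails with probability at most

$$\sum_{1\le j\le\log v}v^{3j}(j^2p)^{8kj}\le\sum_{j\ge1}v^{-j}=o(1).\qquad∎$$

The third construction is the main step. It samples a clique-free graph that has a reasonable chance of containing any given small sparse clique-free graph.

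**Lemma 4** For every $k\ge3$ there is an integer $\beta=O(k^8)$ with the following property. Given a set $V$ and an integer $h\ge1$, one can sample a $K_k$-free graph $H$ on $V$, in time polynomial in $k$, $|V|$ and $h$, such that

$$\Pr[F\subseteq H]\ge2^{-\beta h}$$

for every sparse $K_k$-free graph $F$ on at most $h$ vertices of $V$.

Proof. Put $\Delta=32k$, and let $q$ be the least power of two that is at least $(\Delta+\Delta^2)^2$.

*Sampling $H$.* Choose independent uniformly random maps $\phi_1,\dots,\phi_{4h}:V\to[q]$. Independently of these maps and of the other vertices, each $u\in V$ draws a *type* consisting of:

- three independent integers $r(u),i(u),J(u)\in[4h]$, each taking every value $j$ with probability at least $2^{-j}$;
- independent uniformly random sets $W_{u,i}\subseteq[q]$ for $i\le J(u)$, with $W_{u,i}=[q]$ for $i>J(u)$;
- a uniformly random simple graph $P_u$ on $[q]$, replaced by the edgeless graph if it contains $K_{k-1}$.

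Say that $u$ *accepts* $w$ if

(a) $\phi_i(w)\in W_{u,i}$ for all $i$, and

(b) for $i=i(u)$, every element of $W_{u,i}\cap W_{w,i}$ is adjacent to $\phi_i(w)$ in $P_u$.

Two distinct vertices are adjacent in $H$ if the one with smaller $r$ accepts the other. In a tie, each must accept the other.

*$H$ is $K_k$-free.* Suppose that $H$ has a $k$-clique. Let $u$ be a vertex of it with the least $r$, and put $i=i(u)$. Then $u$ accepts all the other vertices of the clique.

Take two of them, $w$ and $w'$, with $r(w)\le r(w')$. Both $u$ and $w$ accept $w'$, so (a) gives $\phi_i(w')\in W_{u,i}\cap W_{w,i}$. Since $u$ accepts $w$, (b) shows that $\phi_i(w)$ and $\phi_i(w')$ are adjacent in $P_u$. Thus $P_u$ contains $K_{k-1}$, a contradiction.

*Types that capture $F$.* In successive rounds, delete from $F$ all vertices whose current degree is at most $\Delta$. Every subgraph of $F$ has average degree at most $\Delta/2$, so each round deletes at least half of the remaining vertices. If $\hat r(u)$ is the round in which $u$ is deleted, then $\sum_u\hat r(u)\le2h$.

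Let $O(u)$ be the set of $F$-neighbors $w$ of $u$ with $\hat r(w)\ge\hat r(u)$. Then $|O(u)|\le\Delta$, so the set

$$O(u)\cup\bigcup_{w\in O(u)}O(w)\tag{1}$$

has at most $\Delta+\Delta^2$ elements. A random map to $[q]$ is injective on it with probability at least $1/2$.

Imagine the sequence of maps continued indefinitely, and let $\hat\imath(u)$ be the first index at which the map is injective on (1). Its expectation is at most two. By Markov's inequality, $\sum_u\hat\imath(u)\le4h$ with probability at least $1/2$. Fix maps for which this holds.

Let $\hat J(u)$ be the maximum of $\hat\imath(u)$ and all $\hat\imath(u')$ with $u\in O(u')$. Then $\hat J(u)\le4h$ and $\sum_u\hat J(u)\le4h(\Delta+1)$.

Consider the event that every vertex $u$ of $F$ draws the integers $\hat r(u),\hat\imath(u),\hat J(u)$, together with

$$W_{u,i}=\phi_i(O(u))\quad\text{for } i\le\hat J(u),\qquad P_u=\phi_{\hat\imath(u)}\bigl(F[O(u)]\bigr).$$

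This $P_u$ is $K_{k-1}$-free, because $F$ is $K_k$-free and the map is injective on $O(u)$. The event has probability at least $2^{-\theta}$, where

$$\theta=2h+4h+4h(\Delta+1)(1+q)+q^2h.$$

On this event, $u$ accepts every $w\in O(u)$. Condition (a) is immediate. For (b), put $i=\hat\imath(u)$, and note that $i\le\hat J(u)$ and $i\le\hat J(w)$. By injectivity on (1), an element of $W_{u,i}\cap W_{w,i}$ has the form $\phi_i(z)$ with $z\in O(u)\cap O(w)$. Then $wz$ is an edge of $F[O(u)]$, as required.

Hence $F\subseteq H$, and we may take $\beta=7+4(\Delta+1)(1+q)+q^2$. ∎

### 4.2 The Hard Data Sets

Proof of Theorem 3. Apply Lemma 3 to the input graph to obtain $\Gamma$. Put

$$h=2\Bigl\lfloor\frac{\log v}{2\beta}\Bigr\rfloor,\qquad E=\Bigl\lceil\frac8{1-\delta}\Bigr\rceil,\qquad m=v^E,\qquad d=\lceil3\log m\rceil,\qquad b=16E\beta.$$

For large $v$, we have $h\le\log v$, $2^{-\beta h}\ge1/v$ and $bh/2\ge d$. Independently sample $v^2$ graphs $H_1,\dots,H_{v^2}$ on the vertices of $\Gamma$ by Lemma 4.

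*Construction.* The samples are divided as follows:

- a *pool* of $m$ samples, all with $X=0$;
- for each $(j,l)\in[b]\times[v^2]$, a *block* of $2m$ samples, half with $X=0$ and half with $X=1$.

The set $S$ consists of $\lceil\log(1+bv^2)\rceil$ binary variables whose cells are exactly the pool and the blocks.

For each edge $e$ of $\Gamma$ and each $j\in[b]$, there is a further variable $Y_{e,j}$. On the pool, these variables are independent fair bits. On block $(j',l)$, the variable $Y_{e,j}$ equals $X$ if $j'=j$ and $e\notin H_l$, and it equals zero otherwise.

For large $v$,

$$N\le v^7\le m\le n=m(1+2bv^2)\le v^{E+3}.$$

The construction thus has the required running time. Since $\delta E\le E-8$, we also have $n^\delta\le m/v^5$.

*The input has a $k$-clique.* With high probability, so does $\Gamma$. Let $T$ consist of $S$ and all $Y_{e,j}$ with $e$ an edge of this clique.

Every $H_l$ misses an edge of the clique. In each block, therefore, some variable of $T$ equals $X$, and every variable of $T$ is either constant or equal to $X$. Hence $I(T)=0$, and no class inside a block is split. The pool is split into at most $2^{b\binom k2}$ classes. Lemma 1(i) gives

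$$G\le\lambda\,2^{b\binom k2}\log n.$$

*The input has no $k$-clique.* Fix $\Gamma$ satisfying Lemma 3. Any set of at most $h/2$ edges of $\Gamma$ forms a sparse $K_k$-free graph on at most $h$ vertices. By Lemma 4, the probability that no $H_l$ contains it is at most $(1-1/v)^{v^2}\le\exp(-v)$. There are at most $v^{3h}$ such sets. With high probability, each is therefore contained in some $H_l$, and the conclusion of Lemma 2 holds on the pool.

Consider any $T\supseteq S$. If $|T\setminus S|\ge d$, then $T$ splits the pool into at least $m-d$ classes, so

$$D(T)\ge\kappa(m-d-1).$$

Otherwise, there is an index $j$ for which $T$ contains fewer than $h/2$ of the variables $Y_{e,j}$. Their edges all lie in some $H_l$. Every variable of $T$ is then constant on block $(j,l)$, so

$$I(T)\ge\kappa\,\mathrm{err}(T)\ge\kappa m.$$

In both cases, $L(T)\ge\kappa m/2\ge n^\delta$ for large $v$. ∎

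**Corollary 1** Fix the prior and $0<\delta<1$, and let $g$ be computable, nondecreasing and unbounded. Suppose that a polynomial-time pruning bound satisfies

$$U\le n^{-g(n)}\,\overline Q(S)\tag{2}$$

on all $\delta$-loose instances with binary data, $N\le n$ and $n$ sufficiently large. Then $k$-Clique has a bounded-error randomized fixed-parameter algorithm.

Proof. Add isolated vertices until $v$ is large and $g(v)>f(k)$. Apply Theorem 3, and compute $U$. Suppose that the reduction succeeds. If there is no clique, then (2) holds. If there is a clique, then $U\ge Q_{\max}\ge n^{-f(k)}\overline Q(S)$, so (2) fails. ∎

Duplicating candidate parents changes neither $\overline Q(S)$ nor $Q_{\max}$. The corollary therefore also holds with $N=n^s$ in place of $N\le n$, for any fixed integer $s\ge2$. This is the regime $n\ll N$ that Suzuki [13] proposed as a target for B&B.

### 4.3 Data with a Linear Gap

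One might hope to gain more when $G$ is close to $n$, as it is for purely random data. A *$k$-junta* is a Boolean function of $v$ bits that depends on at most $k$ of them. To our knowledge, no algorithm learns $k$-juntas from uniformly random examples in time $f(k)v^{O(1)}$; see [12].

**Theorem 4** Let $X$ be binary with the Jeffreys prior, and let $g$ be as in Corollary 1. Suppose that a polynomial-time pruning bound satisfies (2) whenever $S=\emptyset$, $G\ge0.99n$ and $n$ is sufficiently large. Then $k$-juntas can be learned exactly, with probability at least $2/3$, from uniformly random examples in time $f(k)v^{O(1)}$ for a computable $f$.

Proof. Use $n=\max\{v,n_0(k)\}$ examples, where $n_0$ is computable and sufficiently large. Let $X$ be the label. If $X$ is a $k$-junta of the inputs, its relevant variables show that $G\le\lambda2^k\log(1+n)<g(n)\log n$. Hence (2) fails.

Suppose instead that the inputs are independent of the labels, and that the labels are fair bits. Put $d=\lceil3\log n\rceil$. By Lemma 2, with probability at least $1-1/n$, every $T$ with $|T|\ge d$ has at least $n-d$ classes. Then $Q(T)\le\overline Q(T)\le2^{-(n-d)}$.

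For a fixed smaller $T$, the scores $Q(T)$ sum to one over the $2^n$ label vectors. Markov's inequality gives $\Pr[Q(T)>2^{-0.995n}]\le2^{-0.005n}$. There are at most $(n+1)^d$ such sets, and $\overline Q(\emptyset)\ge(1+n)^{-2\lambda}$. Thus $G\ge0.99n$, and (2) holds, with probability at least $1/2$.

We use this test to find a relevant variable of a nonconstant junta. Each label has probability at least $2^{-k}$. By rejection sampling, we can therefore generate examples in which the label is fair and the input is uniform among those with that label. In these examples, each irrelevant input is still a fair bit independent of everything else.

Let $\pi_j$ be the probability that (2) fails after the first $j$ input columns are replaced by fresh fair bits. Then $\pi_0=1$ and $\pi_v\le1/2$. Moreover, $\pi_j=\pi_{j-1}$ whenever input $j$ is irrelevant. Some difference $\pi_{j-1}-\pi_j$ is therefore at least $1/(2k)$. Estimate every $\pi_j$ to within $1/(10k)$ by repetition. The largest estimated difference identifies a relevant input.

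As in [12], we now restrict the relevant inputs found so far in all possible ways, again by rejection sampling. If some restriction is nonconstant, which sampling detects, we apply the test to it and find another relevant input. After at most $k$ rounds, all restrictions are constant and give the truth table. Repetition makes the total error probability at most $1/3$ within the stated time. ∎

## 5 Concluding Remarks

For strongly regular priors, we have determined the improvement of Suzuki's bound that polynomial time can guarantee on instances where it is too large by $2^{n^\delta}$. Every polynomial factor is attainable. No superpolynomial factor is attainable unless $k$-Clique has a randomized fixed-parameter algorithm. Under that assumption, an efficient bound can be relied on to remove only logarithmically many bits from a gap of $n^{0.99}$ bits.

These are worst-case statements about the value of the bound. We have run no experiments, and we do not claim that $U_t$ speeds up B&B in practice. Our results do not cover BDeu, whose hyperparameters change with the parent set.

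Two questions remain. The first is whether the exponent $O(c\log c)$ in Theorem 2 can be lowered. The second is whether the limit for gaps linear in $n$, which Theorem 4 bases on the difficulty of learning juntas, also follows from the hardness of $k$-Clique.
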